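\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Tr}{\mathrm{Tr}\,}

\begin{document}

\title{The typical number of critical points of a Gaussian field in a large-dimensional domain of arbitrary shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bray and Dean found the mean number of critical points, of given energy and index, of an isotropic Gaussian field in a domain of volume $L^N$. We study the number in a single sample, for smooth fields whose correlations decay to zero and for Borel domains of any shape with $L$ above a constant. We prove that the difference between their complexity and the typical one lies between two covering exponents of the domain. The two bounds differ only in their constants if correlations decay exponentially, or if the energy is not the most probable one for the index. Their formula gives the typical complexity for every shape when $L\to\infty$, however slowly. At large fixed $L$ it does so for sufficiently spread-out domains, but not for a cube.
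\end{abstract}
\maketitle

The picture of a glass, a hard optimization problem or a string landscape as a rugged surface rests largely on counting critical points. The simplest setting for such a count is an isotropic Gaussian field in $N$ dimensions. There Bray and Dean \cite{BD} obtained the exponential growth rate, or complexity, of the mean number of critical points at each energy and index. The mean of an exponentially large quantity can, however, be carried by rare samples. It also depends on the domain only through its volume, whereas the number seen in one sample may depend on the shape. In this Letter we bound the complexity of a {\em typical sample}, from above and from below, in a domain of {\em arbitrary shape}.

Let $\phi$ be a centered Gaussian field on $\R^N$ with
\begin{equation}
\langle\phi(x)\phi(y)\rangle=Nf\Big(\frac{|x-y|^2}{2N}\Big),\qquad
f(t)=\int e^{-st}\,d\nu(s).
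\end{equation}
By Schoenberg's theorem \cite{Sch}, every continuous $f$ that is admissible in all dimensions has this form. We assume throughout that $f$ is smooth on $[0,\infty)$ and that $f(\infty)=0$. We choose units of energy and length in which $f(0)=f''(0)=1$. Then $\nu$ is a probability measure on $(0,\infty)$ with mean $\gamma=-f'(0)$ and variance $Q=1-\gamma^2$. We take $Q>0$ and return to $Q=0$ at the end.

Fix $\epsilon\in\R$, $\alpha\in(0,1)$ and integers $k=k_N$ with $k/N\to\alpha$. For a Borel set $V$ of finite volume $|V|=L^N$, let ${\cal N}(V)$ be the number of critical points in $V$ at which $|\phi-N\epsilon|\le1$ and the Hessian $H$ has exactly $k$ negative eigenvalues. The result of \cite{BD} is that $\langle{\cal N}(V)\rangle=e^{N\Sigma+o(N)}$, where
\begin{equation}
\Sigma=\ln L-\frac12\ln(2\pi e\gamma)-\frac{m^2}{4}-\frac{(\epsilon+\gamma m)^2}{2Q},
\qquad \int_m^2\frac{\sqrt{4-t^2}}{2\pi}\,dt=\alpha .
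\label{BD}
\end{equation}
The random matrix method behind it goes back to Fyodorov \cite{Fy}. Exact formulas at finite $N$ are now available \cite{exact}, as are rigorous asymptotics at fixed index \cite{AD} and for fields with isotropic increments \cite{AZ}. All of these concern the mean. Typical counts have been obtained by the second moment method for pure and nearly pure spherical spin glasses \cite{Subag,BSZ}, and replica calculations indicate that the mean can fail to be typical in mixed ones \cite{KD}. We know of no published result that compares $\Sigma$ with the sample complexity
\[
\Sigma_{\rm q}=N^{-1}\ln{\cal N}(V)
\]
for a general Euclidean domain.

The comparison depends on how cheaply $V$ can be covered. Write $B(y,r)$ for the closed ball of center $y$ and radius $r\sqrt N$. For a continuous function $\psi>0$ on $[1,\infty)$ that decreases to zero, define the {\em covering exponent} $\Delta_\psi(V)\in[0,\psi(1)]$ by
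\begin{equation}
e^{-N\Delta_\psi(V)}=\inf\Big\{\sum_i e^{-N\psi(r_i)}
+\frac{|V\setminus\bigcup_iB(y_i,r_i)|}{|V|}\Big\}.
\label{Delta}
\end{equation}
The infimum is over finite, possibly empty, families of balls with $r_i\ge1$. Put $\Lambda(s)=[\epsilon+\gamma m-(m+\gamma\epsilon)s]/Q$ and
\begin{equation}
\psi_-(r)=
\begin{cases}
\frac19\int\Lambda(s)^2e^{-sr^2}d\nu(s)&\text{if }(\epsilon,m)\ne(0,0),\\[2pt]
\frac1{17}\,[f'(r^2/2)/\gamma]^4&\text{if }(\epsilon,m)=(0,0).
\end{cases}
\label{psim}
\end{equation}
This function is strictly positive, because $\nu$ is not a point mass.

\medskip\noindent{\bf Theorem.} {\em Under the assumptions above there are constants $A$ and $L_*$, depending only on $f,\alpha,\epsilon$, with the following property. Let $\psi_+(r)=Af(r^2/A)$. For every $\delta>0$ and every sequence of Borel sets $V\subset\R^N$ with $L_*^N\le|V|<\infty$,
\begin{equation}
\Delta_{\psi_-}(V)-\delta\ \le\ \Sigma-\Sigma_{\rm q}\ \le\ 2\Delta_{\psi_+}(V)+\delta
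\label{main}
\end{equation}
with probability tending to one as $N\to\infty$. The left inequality needs no lower bound on $|V|$. If $f$ decays exponentially, or if $\epsilon\ne-\gamma m$, then $\psi_-(r)\ge A^{-1}f(Ar^2)$.}
\medskip

Covering criteria of this kind are modeled on Frostman's lemma \cite{Mat} and on Lyons' cutset criterion for trees \cite{Lyons}. To use (\ref{main}) one needs an upper bound on $\Delta_\psi$. Call $V$ {\em $\psi$-spread up to $D$} if
\[
|V\cap B(y,r)|\le e^{-N\psi(r)}|V|\qquad\text{for all $y$ and all }1\le r\le D.
\]
In that case $\Delta_\psi(V)\le\psi(D)$. Indeed, a family in (\ref{Delta}) costs at least $e^{-N\psi(D)}$ if some $r_i>D$, and at least $1$ otherwise. Since $|B(y,r)|\le(2\pi e r^2)^{N/2}$, it follows for every $V$ that
\begin{equation}
\Delta_\psi(V)\le\psi(c_\psi L)\quad\text{whenever }c_\psi L\ge1,\qquad
c_\psi=e^{-\psi(1)}/\sqrt{2\pi e}.
\label{univ}
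\end{equation}

We begin the proof with the mean. Below, $N$ is large, and $c,C$ denote positive constants that depend only on $f,\alpha,\epsilon$. We use the Kac-Rice formula in the following form \cite{AW}. Consider a smooth Gaussian field, centered or not, with nondegenerate gradient. The mean sum of a nonnegative weight over its critical points is the integral over $x$ of the density of $\nabla\phi(x)$ at zero, multiplied by the conditional mean of $|\det H(x)|$ times the weight, given $\nabla\phi(x)=0$. The weight may be a Borel function of $x$, $\phi(x)$, $H(x)$ and finitely many other jointly Gaussian variables. The analogous formula holds for pairs of distinct points whose gradients are jointly nondegenerate.

In our case $\nabla\phi(x)$ has covariance $\gamma I$ and is independent of $\phi(x)$ and $H(x)$. In law $H=W+\xi I$. Here $W$ is a GOE matrix, with density proportional to $e^{-N\Tr W^2/4}$, and it is independent of the pair $(\phi,\xi)$, which has density
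\[
p(u,\xi)=\frac1{2\pi\sqrt Q}\exp\Big(-\frac{N\xi^2}2-\frac{N(u/N+\gamma\xi)^2}{2Q}\Big).
\]
The extreme eigenvalues of $W$ tend to $\pm2$ in probability. Outside an event of probability $e^{-cN^{3/2}}$, its empirical spectral measure is within Wasserstein-1 distance $N^{-1/4}$ of the semicircle law \cite{MMS}. We then call $W$ {\em regular}.

Following \cite{Fy,ABC}, we treat $-\xi$ as one more eigenvalue and absorb $|\det H|$ into the Vandermonde factor. Let $\lambda_0<\dots<\lambda_N$ be the eigenvalues of a GOE matrix of size $N+1$, with the same entry variances as $W$. Then
\begin{equation}
\frac{\langle{\cal N}(V)\rangle}{|V|}
=\frac{\sqrt2\,(2/N)^{\frac{N+1}2}\,\Gamma(\frac{N+1}2)}{(2\pi\gamma)^{N/2}}
\int_{N\epsilon-1}^{N\epsilon+1}du\,\big\langle e^{N\lambda_k^2/4}p(u,-\lambda_k)\big\rangle ,
\label{KR}
\end{equation}
and in this representation the eigenvalues of $H$ are $\lambda_j-\lambda_k$, $j\neq k$. The prefactor is $(2\pi e\gamma)^{-N/2}e^{o(N)}$. The averaged quantity is bounded, and $\lambda_k=-m+o(1)$ for a regular matrix. This recovers (\ref{BD}).

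Let ${\cal X}\subset\R^N$ consist of the critical points that satisfy the index and energy constraints and also $\|H\|\le6$. Restricting (\ref{KR}) to $\max_j|\lambda_j|\le3$ shows that the mean density $n$ of ${\cal X}$ obeys
\begin{equation}
n|V|=e^{N\Sigma+o(N)},\qquad e^{-CN}\le n\le e^{CN}.
\label{n}
\end{equation}

We next prove the left inequality in (\ref{main}). The idea is that a critical point anywhere in a ball makes the field at the center of the ball atypical. Let $\Prob_x$ be the law conditioned on $\nabla\phi(x)=0$ and reweighted by $|\det H(x)|$ times the indicator of the two constraints. Put $\Xi=(\phi(x),\Tr H(x))/N$. This vector has variances $1/N$ and $(N+2)/N^2$, and covariance $-\gamma/N$.

If $W$ is regular, the constraints force $\Xi=(\epsilon,m)+o(1)$. They also give $|\det H|\le e^{N(m^2/4-1/2)+o(N)}$. To see this, bound $\ln|t|$ by the Lipschitz function $\ln\max(|t|,N^{-1/8})$, and use the fact that the semicircle average of $\ln|t+m|$ is at most $m^2/4-1/2$ for all real $m$. Irregular $W$ contribute at most $e^{-cN^{3/2}}$, by the Cauchy-Schwarz inequality and $\langle\det H^2\rangle\le C^N$. The product of the determinant bound, the probability of the window for $\Xi$, and $(2\pi\gamma)^{-N/2}$ is at most $e^{N\Sigma+o(N)}/|V|$. Hence, for any event $E$,
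\begin{equation}
\Prob_x(E)\le e^{o(N)}\sup_{\Xi=(\epsilon,m)+o(1)}\Prob(E\,|\,\nabla\phi(x)=0,\ \Xi)+e^{-cN^{3/2}}.
\label{palm}
\end{equation}

We now fix a construction of the field. In the Hilbert space ${\cal F}=\bigoplus_{d\ge0}(\R^N)^{\otimes d}$, with inner product $(\cdot,\cdot)$, let
\[
\omega(a)=e^{-|a|^2/2}\sum_{d\ge0}\frac{a^{\otimes d}}{\sqrt{d!}},\qquad
\text{so that}\quad(\omega(a),\omega(b))=e^{-|a-b|^2/2}.
\]
Let ${\sf G}$ be the centered Gaussian process on ${\cal H}=L^2(\nu;{\cal F})$ whose covariance is the inner product. We take $\phi(x)=\sqrt N\,{\sf G}\big[s\mapsto\omega(\sqrt{s/N}\,x)\big]$.

We claim that each ball $B(y,r)$ has an event $E$ such that
\begin{equation}
\Prob(E^c)\le e^{-N\psi_-(r)},\qquad \Prob_x(E)\le e^{-N\psi_-(r)}\quad\text{for all }x\in B(y,r).
\label{test}
\end{equation}
This is asserted for large $N$, uniformly for $r$ in a bounded subset of $[1,\infty)$. Write $\tau=|x-y|^2/2N\le r^2/2$.

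Suppose first that $(\epsilon,m)\ne(0,0)$. Put $v=9\psi_-(r)$ and
\[
T=N^{-1/2}{\sf G}\big[s\mapsto\Lambda(s)e^{-sr^2/2}\omega(\sqrt{s/N}\,y)\big],\qquad E=\{T\le v/2\}.
\]
The variance of $T$ is $v/N$, so $\Prob(E^c)\le e^{-Nv/8}$. Its covariance with $\Xi$ is
\[
N^{-1}\int\Lambda(s)\,e^{-sr^2/2-s\tau}\,(1,\,-s+2s^2\tau/N)\,d\nu(s).
\]
Under the conditioning in (\ref{palm}), $T$ therefore has mean $\int\Lambda^2e^{-sr^2/2-s\tau}d\nu+o(1)\ge v-o(1)$ and variance at most $v/N$. Thus $\Prob_x(E)\le e^{-Nv/8+o(N)}$.

If $(\epsilon,m)=(0,0)$, put $U=\nabla\phi(y)/\sqrt\gamma$, $b=[f'(r^2/2)/\gamma]^2$ and $E=\{|U|^2\ge(1-b/2)N\}$. The lower tail bound for a chi-squared variable gives $\Prob(E^c)\le e^{-Nb^2/16}$. Under the conditioning in (\ref{palm}), the components of $U$ in a basis adapted to $x-y$ remain independent. The $N-1$ transverse ones are centered, with variance $1-[f'(\tau)/\gamma]^2\le1-b$. The longitudinal one has mean $o(\sqrt N)$ and variance at most $1$. Markov's inequality for $e^{b|U|^2/4}$ gives
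\[
\Prob_x(E)\le e^{-Nb(1-b/2)/4+o(N)}\,[1-b(1-b)/2]^{-N/2}\le e^{-Nb^2/16+o(N)}.
\]
This proves (\ref{test}).

Let $\Delta=\Delta_{\psi_-}(V)$. If $\Delta\le\delta/2$, the left inequality in (\ref{main}) follows from Markov's inequality. Otherwise take a family of cost at most $2e^{-N\Delta}$ in (\ref{Delta}). Its radii satisfy $\psi_-(r_i)\ge\delta/4$, so they are bounded. By (\ref{test}), the corresponding events $E_i$ all occur with probability at least $1-2e^{-N\Delta}$. Assigning each covered point to one ball that contains it, we find from the Kac-Rice formula that
\[
\frac{\langle{\cal N}(V)\,{\bf 1}_{\cap_iE_i}\rangle}{\langle{\cal N}(V)\rangle}
\le\max_ie^{-N\psi_-(r_i)}+\frac{|V\setminus\bigcup_iB(y_i,r_i)|}{|V|}\le2e^{-N\Delta}.
\]
Markov's inequality again completes the argument.

The last assertion of the theorem is elementary. One always has $\psi_-(r)\ge ce^{-Cr^2}$, which suffices if $f$ decays exponentially. Otherwise $0$ is in the support of $\nu$. If also $\epsilon\ne-\gamma m$, then $\Lambda^2\ge c$ on some interval $(0,s_1]$. As $e^{-sr^2}$ decreases in $s$, this gives $9\psi_-(r)\ge c\,\nu((0,s_1])f(r^2)$.

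The right inequality is harder, because it requires us to produce critical points. We deduce it from the following statement.

\medskip\noindent{\bf Proposition.} {\em There are constants $K,D_0,L_1$ such that the following holds with $\psi(r)=8Kf(r^2/32)$. Fix $D\ge D_0$. If $L_1^N\le|V|<\infty$ and $V$ is $\psi$-spread up to $2D$, then
\[
\#({\cal X}\cap V)\ge\tfrac18\,e^{-N\psi(2D)/8}\,n|V|
\]
with probability tending to one, uniformly in $V$.}
\medskip

To deduce the theorem, choose $A$ large enough for the preceding paragraph and such that $\psi_+(6r)\ge2\psi(r)$. By (\ref{univ}) we can choose $L_*\ge L_1e^{\psi(2D_0)}$ so that $\Delta_{\psi_+}(V)\le\psi(2D_0)/2$ whenever $L\ge L_*$. It is enough to treat $\delta\le\psi(2D_0)$ and subsequences along which $\Delta_{\psi_+}(V)$ has a limit $\Delta$. Define $D\ge D_0$ by $\psi(2D)=\Delta+\delta/2$.

Divide $V$ into countably many cells, each of diameter at most $\sqrt N$ and volume at most $\frac12e^{-2N\psi(1)}|V|$. Build $V'\subset V$ by examining the cells in turn. A cell is accepted if its addition preserves all the inequalities
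\[
|V'\cap B(y,r)|\le e^{-2N\psi(r)}|V|,\qquad y\in\R^N,\quad 1\le r\le2D.
\]
Every rejected cell meets a ball $B(y,r)$, with $r$ in this range, in which $V'$ has volume at least $\frac12e^{-2N\psi(r)}|V|$. Vitali's covering lemma \cite{Mat} selects disjoint balls of this kind whose fivefold dilates cover all of them. The selected balls are finite in number, and their sixfold dilates cover $V\setminus V'$. Using these dilates in (\ref{Delta}) gives $e^{-N\Delta_{\psi_+}(V)}\le3|V'|/|V|$.

Hence $|V'|\ge e^{-N\psi(2D)}|V|\ge L_1^N$ for large $N$, and $V'$ is $\psi$-spread up to $2D$. The proposition applied to $V'$, together with (\ref{n}), yields $\Sigma-\Sigma_{\rm q}\le\frac98(\Delta+\delta/2)+o(1)$. This implies the right inequality in (\ref{main}).

We prove the proposition by taking second moments after conditioning on part of the field, a strategy familiar from spin glasses \cite{Bolt}. Three estimates are needed. The first controls correlations uniformly in $N$. Let ${\cal E}_a\subset{\cal F}$ be spanned by the derivatives of $\omega$ at $a$ of orders $0$, $1$ and $2$. Let $P$ be the projection onto degrees $d\le6$.

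\medskip\noindent{\bf Lemma 1.} {\em For unit vectors $j\in{\cal E}_a$ and $j'\in{\cal E}_b$,}
\begin{gather}
|(j,j')|\le Ce^{-|a-b|^2/4},\qquad \|Pj\|\le Ce^{-|a|^2/4},\label{F1}\\
|((1-P)j,j')|\le C(1+|a|+|b|)^{12}\,|a\cdot b|^3\,e^{-|a-b|^2/4}.\label{F2}
\end{gather}

{\em Proof.} Put $\omega_a(v)=e^{|v|^2/2}\omega(a+v)$. Since $(\omega_a(v),\omega_a(v'))=e^{v\cdot v'}$, its Taylor series is $\sum_iI_i(v^{\otimes i})/\sqrt{i!}$, where the $I_i$ are isometries on symmetric tensors with mutually orthogonal ranges. The ranges with $i\le2$ span ${\cal E}_a$. Let $P_S$ project onto a set $S$ of degrees, and put $\Theta_S(\zeta)=\sum_{d\in S}\zeta^d/d!$. Then
\[
(P_S\,\omega_a(v),\omega_b(v'))=e^{-(|a|^2+|b|^2)/2-a\cdot v-b\cdot v'}\,\Theta_S\big((a+v)\cdot(b+v')\big).
\]
The part of degree at most two in each of $v$ and $v'$ has a bounded number of terms. Apart from the factor $e^{-(|a|^2+|b|^2)/2}$, each is a constant times $\Theta_S^{(l)}(a\cdot b)$, with $l\le4$, times at most four factors chosen from $a\cdot v$, $b\cdot v$, $a\cdot v'$, $b\cdot v'$ and $v\cdot v'$. As a bilinear form on tensors, such a product contracts some indices with $a$ or $b$ and pairs the others. Its norm is at most $(1+|a|+|b|)^4$. Therefore
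\[
|(P_Sj,j')|\le C(1+|a|+|b|)^4e^{-(|a|^2+|b|^2)/2}\max_{l\le4}|\Theta_S^{(l)}(a\cdot b)|.
\]
For the first bound take all degrees, and use translation invariance of the inner products to set $b=0$. For the second take $S=\{0,\dots,6\}$, $b=a$ and $j'=j$. For (\ref{F2}) take $S=\{d\ge7\}$, for which Taylor's theorem gives $|\Theta_S^{(l)}(\zeta)|\le|\zeta|^{7-l}\max(1,e^\zeta)$. $\square$
\medskip

Let ${\cal J}_x\subset{\cal H}$ be spanned by the vectors that represent $\phi(x)$ and its first and second derivatives. If $j\in{\cal J}_x$, then $j(s)\in{\cal E}_{\sqrt{s/N}x}$, and $\|j(s)\|^2$ is a polynomial in $s$ of degree at most two. All norms on the space of such polynomials, restricted to the support of $\nu$, are equivalent. So on that support
\begin{equation}
\|j(s)\|^2\le C(1+s)^2\|j\|^2 .
\label{poly}
\end{equation}

The second estimate describes the effect of conditioning. Let $\Pi$ be an orthogonal projection in ${\cal H}$, and let ${\cal G}$ be the $\sigma$-field generated by ${\sf G}$ on its range. Denote by $w(x)$ and $w_2(x,x')$ the one-point and two-point Kac-Rice densities of ${\cal X}$ given ${\cal G}$. Let $\kappa=\kappa(x,x')$ be the largest inner product of unit vectors in $(1-\Pi){\cal J}_x$ and $(1-\Pi){\cal J}_{x'}$.

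\medskip\noindent{\bf Lemma 2.} {\em Suppose that $\|\Pi j\|^2\le\eta\|j\|^2$ on ${\cal J}_x$ and on ${\cal J}_{x'}$, with $\eta\le1/2$. Then for every $M>0$,
\begin{equation}
\Prob\big(w(x)<e^{-M}n\big)\le e^{-N}+2e^{C\eta N-M/2}.
\label{one}
\end{equation}
Moreover there is $C_1=C_1(f,\alpha,\epsilon)$ such that, if $\kappa\le1/2$ and $w(x),w(x')\ge e^{-N}n$,}
\begin{equation}
w_2(x,x')\le e^{C_1\kappa N}w(x)w(x').
\label{two}
\end{equation}

{\em Proof.} An orthonormal basis of ${\cal J}_x$ gives a standard Gaussian vector $J=(U,Y)$, where $U=\nabla\phi(x)/\sqrt\gamma$ and $Y$ determines $\phi(x)$ and $H(x)$. Let $F(Y)\le6^N$ be $|\det H|$ times the indicator of the constraints that define ${\cal X}$. Thus $n=(2\pi\gamma)^{-N/2}\langle F\rangle$.

The event $E=\{w(x)<e^{-M}n\}$ depends only on the standard Gaussian vector obtained from a basis of $\Pi{\cal J}_x$. Given $J$, that vector is Gaussian with mean $OJ$ and covariance $I-OO^T$, for a matrix with $\|O\|^2\le\eta$. Put $\chi(J)=\Prob(E|J)$. The Cauchy-Schwarz inequality, applied to the ratio of two such Gaussian densities, gives the Harnack inequality \cite{Wang}
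\begin{equation}
\chi(J)^2\le\chi(J')\,e^{2\eta|J-J'|^2}\qquad\text{for all }J,J'.
\label{harnack}
\end{equation}
By Bayes' formula, $(2\pi\gamma)^{-N/2}\langle F(Y)\chi(0,Y)\rangle=\langle w(x){\bf 1}_E\rangle\le e^{-M}n$. The set $S=\{Y:\chi(0,Y)\le2e^{-M}\}$ therefore carries at least half of $\langle F\rangle$. By (\ref{n}) its Gaussian measure is at least $e^{-CN}$. Gaussian concentration now places $J$ within distance $C\sqrt N$ of $\{0\}\times S$, except with probability $e^{-N}$. Together with (\ref{harnack}) this proves (\ref{one}).

For (\ref{two}) we work given ${\cal G}$. Choose an orthonormal basis of $(1-\Pi){\cal J}_x$ whose first $N$ vectors span the random part of the gradient. Call the resulting standard Gaussian vector $J=(U,Y)$. Then $\nabla\phi(x)=\Omega(U-a)$, where $\Omega\Omega^T\ge\gamma I/2$ and $a$ is ${\cal G}$-measurable. On $U=a$ the weight is again a function $F(Y)\le6^N$, and
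\[
w(x)=|\det\Omega|^{-1}(2\pi)^{-N/2}e^{-|a|^2/2}\langle F\rangle .
\]
The lower bound on $w(x)$ forces $|a|^2\le CN$ and $6^N/\langle F\rangle\le e^{CN}$. Define $J'$ at $x'$ in the same way.

The cross-covariance of $J$ and $J'$ has norm $\kappa$. We may therefore write $J=\sqrt\kappa\,J_0+\sqrt{1-\kappa}\,J_1$ and $J'=\sqrt\kappa\,J_0'+\sqrt{1-\kappa}\,J_1'$, where all four vectors are standard and $J_1$, $J_1'$, $(J_0,J_0')$ are independent. Integrate out $J_1$ and $J_1'$ and apply the Cauchy-Schwarz inequality. This gives $w_2(x,x')^2\le\tilde w(x)\tilde w(x')$, where $\tilde w(x)$ is the two-point expression for two copies $(U,Y)$ and $(\tilde U,\tilde Y)$ of $J$ with cross-covariance $\kappa I$. That expression factorizes:
\[
\frac{\tilde w(x)}{w(x)^2}=(1-\kappa^2)^{-N/2}\,e^{\kappa|a|^2/(1+\kappa)}\,
\frac{\langle F(Y)F(\tilde Y)\rangle}{\langle F\rangle^2}.
\]
Nelson's hypercontractive inequality \cite{Nel} states that $\langle F(Y)F(\tilde Y)\rangle\le\langle F^{1+\kappa}\rangle^{2/(1+\kappa)}$. The last ratio is thus at most $(6^N/\langle F\rangle)^{2\kappa}$. Each of the three factors is at most $e^{C\kappa N}$. $\square$
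\medskip

The third estimate concerns close pairs, without conditioning. Let $|x-x'|=r\sqrt N$, and let $v$ be the unit vector from $x$ to $x'$. In a basis containing $v$, the two gradients split into $N$ independent pairs of components. Their correlations are $c_\perp=\gamma^{-1}\int se^{-sr^2/2}d\nu$ in the transverse directions and $c_\parallel=\gamma^{-1}\int s(1-sr^2)e^{-sr^2/2}d\nu$ along $v$. These satisfy $-\frac12\le c_\parallel\le c_\perp\le1-c\min(r^2,1)$. The joint density of the gradients is therefore at most $C^N\min(r,1)^{-N}$.

When both gradients vanish, $H(x)v$ equals $H(x)v-[\nabla\phi(x')-\nabla\phi(x)]/|x-x'|$. By Taylor's formula and $\langle|\partial_v^2\nabla\phi|^2\rangle\le C/N$, this vector has mean square at most $Cr^2$. Conditioning on zero gradients can only reduce that mean square. For points of ${\cal X}$ we have $|\det H(x)\det H(x')|\le6^{2N-1}|H(x)v|$. The two-point density of ${\cal X}$ is consequently at most $C^Nr\min(r,1)^{-N}$. Integrate in polar coordinates and add the diagonal terms. For any function $0\le h\le1$ and any $R\ge1$ this gives
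\begin{equation}
\Big\langle\sum_{x,x'\in{\cal X},\ |x-x'|\le R\sqrt N}h(x)h(x')\Big\rangle\le(CR)^N\int h\,dx.
\label{near}
\end{equation}

We can now prove the proposition. Put
\[
\beta=f(D^2/8),\qquad M=K\beta N=N\psi(2D)/8,\qquad z=x/(D\sqrt N).
\]
We shall take $K$ large, and then $D_0$ large enough that $\beta$ is small and $M\le N$. The constants $C$ depend on neither $K$ nor $D$. The plan is to cut $V$ into weighted pieces, each with its own center and scale.

Let $0\le g\le{\bf 1}_V$ have bounded support and $\int g\,dx\ge|V|/4$. Choose $y\in\R^N$ and $\ell\ge1$ to maximize
\begin{equation}
\ln Z(y,\ell)+\frac{4M}\ell,\qquad Z(y,\ell)=\int g(x)\,e^{-M|z-y|^2/\ell^2}dx.
\label{max}
\end{equation}
For fixed $y$ and large $\ell$ this expression exceeds $\ln\int g$. It is never larger than $\ln\int g+4M/\ell$, and $Z\to0$ as $|y|\to\infty$ with $\ell$ bounded. So the maximum is attained, and there $Z\ge e^{-4M}\int g$. By stationarity we may take the maximizing $y$ to be $0$. The piece is $h=g\,e^{-M|z|^2/\ell^2}$, and we write $d\mu=h\,dx/Z$. We shall show that, uniformly in $V$ and $g$,
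\begin{equation}
\Prob\Big(\sum_{x\in{\cal X}}h(x)\ge\tfrac12e^{-M}nZ\Big)\to1.
\label{piece}
\end{equation}

The measure $\mu$ has the following properties, for all $x'$, $z'$ and $v$ in $\R^N$:
\begin{align}
\mu(B(x',r))&\le4e^{-N\psi(r)/2}&&(1\le r\le2D),\label{m1}\\
\mu(|z-z'|\le\theta)&\le e^{-M/\theta^2}&&(1\le\theta^2\le\ell/2),\label{m2}\\
\textstyle\int e^{v\cdot z}d\mu&\le e^{\ell^2|v|^2/4M}.\label{m3}
\end{align}
The first holds because $V$ is spread, $Z\ge e^{-4M}|V|/4$ and $4M\le N\psi(r)/2$. The left side of (\ref{m2}) is at most $e^{M/\theta^2}Z(z',\theta^2)/Z$. By maximality in (\ref{max}), this is at most $\exp(M/\theta^2+4M/\ell-4M/\theta^2)$. For (\ref{m3}), complete the square and use maximality in $y$.

Set $\rho=\min\{\max(2,\sqrt{\ell/2}),\,N^{1/4}\}$ and ${\cal S}=\{x:\rho\le|z|\le3\ell\}$. The lower bound on $Z$ gives $\mu(|z|>3\ell)\le e^{-5M}$. The mass of $\{|z|<\rho\}$ tends to zero, by (\ref{m1}) if $\rho=2$ and by (\ref{m2}) otherwise. Hence $\mu({\cal S})\to1$.

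We condition on the long wavelengths and on the low degrees. With $t=sD^2$, let $\Pi$ act on $j(s)$ as the identity when $t<1$ and as $P$ when $t\ge1$. Note that $\sqrt{s/N}\,x=\sqrt t\,z$. For $\theta\ge1$,
\begin{equation}
\int_{t<1}(1+s)^2d\nu\le C\beta,\qquad
\int_{t\ge1}(1+s)^2(t\theta^2)^{18}e^{-t\theta^2/4}d\nu\le C\beta,
\label{int}
\end{equation}
because both integrands are at most $Ce^{-t/8}$ on their domains. Equations (\ref{F1}), (\ref{poly}) and (\ref{int}) show that the hypothesis of Lemma 2 holds on ${\cal S}$ with $\eta=C\beta\le1/2$.

For $x,x'\in{\cal S}$ put $r=|x-x'|/\sqrt N$, $\theta=r/D=|z-z'|$ and $q=z\cdot z'/\rho^4$. Then
\begin{equation}
\kappa\le
\begin{cases}
Cf(r^2/8)&\text{if }1\le r\le2D,\\
C\beta\min(\theta,\rho)^{-6}&\text{if }\theta\ge2,\\
C\beta|q|^3&\text{if }\theta>\rho\text{ and }\rho<N^{1/4}.
\end{cases}
\label{kappa}
\end{equation}
To verify the first two lines, use $\|(1-\Pi)j\|^2\ge\|j\|^2/2$, and for each $s$ write $((1-P)j,j')=(j,j')-(Pj,Pj')$. Equations (\ref{F1}) and (\ref{poly}) give
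\[
\kappa\le C\int_{t\ge1}(1+s)^2e^{-t\min(\theta,\rho)^2/4}d\nu .
\]
The first line follows directly, and the second from (\ref{int}). In the third case $\ell\le2\rho^2$, so $|z|,|z'|\le6\rho^2$. The right side of (\ref{F2}) is then at most $C|q|^3(t\rho^2)^{18}e^{-t\rho^2/4}$, and (\ref{poly}) and (\ref{int}) apply again. By the first two lines, we can fix $R\ge2$, depending only on $f$, so that $\kappa\le1/2$ whenever $r>R$ and $D_0$ is large.

Let ${\cal T}=\{x\in{\cal S}:w(x)\ge e^{-M}n\}$. For $K$ large, (\ref{one}) gives $\langle\mu({\cal T})\rangle\to1$. We divide out the conditional density and consider
\[
X=\sum_{x\in{\cal X}\cap{\cal T}}\frac{h(x)}{Z\,w(x)} .
\]
Its mean given ${\cal G}$ is $\mu({\cal T})$. Apply (\ref{near}) and (\ref{n}) to pairs with $r\le R$, and (\ref{two}) to all other pairs. This gives
\begin{equation}
\big\langle(X-\mu({\cal T}))^2\big\rangle\le\frac{C^N}{|V|}
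+\iint_{{\cal S}^2,\ r>R}\big(e^{C_1\kappa N}-1\big)\,d\mu\,d\mu .
\label{var}
\end{equation}
The first term tends to zero if $L_1$ is large. We split the integral into three ranges.

The range $R<r\le2D$ is covered by finitely many intervals $(r_0/2,r_0]$ with $2\le r_0\le2D$. On each of them, for $K$ large, $C_1\kappa\le\psi(r_0)/4$. By (\ref{m1}) the contribution of the interval is at most $4e^{-N\psi(r_0)/4}$.

In the range $2<\theta\le\rho$, the pairs with $i-1<\theta\le i$ have mass at most $e^{-M/i^2}$, by (\ref{m2}). For $K$ large they satisfy $C_1\kappa N\le Mi^{-6}$. Their total contribution is at most
\[
\sum_{i\ge3}Mi^{-6}e^{-M/2i^2}\le\frac8M\sum_{i\ge3}i^{-2}.
\]

Finally let $\theta>\rho$. If $\rho=N^{1/4}$, then $\kappa N=O(N^{-1/2})$. Otherwise $|q|\le36$, and for $K$ large the integrand is at most $M|q|^3e^{Mq^2/288}$. For fixed $x'\in{\cal S}$, (\ref{m3}) gives $\mu(|q|>u)\le2e^{-Mu^2/144}$. The contribution is therefore $O(M^{-1/2})$.

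Since $D$ is fixed, $M\to\infty$, and (\ref{var}) tends to zero uniformly. So $X\to1$ in probability. As $\sum_{x\in{\cal X}}h(x)\ge e^{-M}nZX$, this proves (\ref{piece}).

It remains to add up the pieces. Start with $g$ equal to the indicator of a bounded subset of $V$ of volume at least $3|V|/4$. Extract a piece $h$, replace $g$ by $g-h$, and repeat until $\int g<|V|/4$. Each step removes mass at least $e^{-4M}|V|/4$, so the process stops. The pieces are deterministic, their sum is at most ${\bf 1}_V$, and their total mass is at least $|V|/2$. By Markov's inequality, with probability tending to one, the pieces for which the event in (\ref{piece}) fails have total mass at most $|V|/4$. The remaining pieces give $\#({\cal X}\cap V)\ge\frac18e^{-M}n|V|$. The proposition and the theorem are proved.

We turn to what the theorem says about particular domains. All statements hold with probability tending to one. By (\ref{univ}), every domain with $L$ large satisfies
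\[
-\delta\le\Sigma-\Sigma_{\rm q}\le Cf(L^2/C)+\delta .
\]
Hence $\Sigma_{\rm q}-\Sigma\to0$ in probability whenever $L\to\infty$ with $N$, whatever the shape and however slowly $L$ grows.

At fixed $L$ the shape matters. If $V$ lies in a single ball $B(y,r)$ with $r\ge1$, then $\Delta_{\psi_-}(V)\ge\psi_-(r)$. In any domain of diameter $O(\sqrt N)$, the typical count is thus exponentially smaller than the mean. For the cube $[0,L]^N$ with $L$ large, and under either hypothesis in the last sentence of the theorem, we obtain
\[
C^{-1}f(CL^2)-\delta\le\Sigma-\Sigma_{\rm q}\le Cf(L^2/C)+\delta .
\]
Now take $N$ even, stretch half of the sides of this cube by a factor $b_N\to\infty$, and shrink the other half by the same factor. The volume and the mean count do not change. A ball $B(y,r)$ holds at most a fraction $(Cr/Lb_N)^{N/2}$ of the new box, which is therefore eventually $\psi_+$-spread up to any fixed $D$. So $\Delta_{\psi_+}\to0$, and (\ref{BD}) is the typical complexity for each fixed $L\ge L_*$.

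A row of $\lceil e^{\zeta N}\rceil$ cubes of large fixed side $L_0$ shows the passage from one behavior to the other. Covering each cube by a ball gives a positive gap $\Sigma-\Sigma_{\rm q}$ when $\zeta<\psi_-(L_0/2)$. On the other hand, a ball $B(y,r)$ with $r$ fixed holds at most a fraction $\min\{(\sqrt{2\pi e}\,r/L_0)^N,\,e^{-\zeta N+o(N)}\}$ of the row. The gap therefore tends to zero when $\zeta>\psi_+(c_{\psi_+}L_0)$.

The theorem also holds when the energy is left free, and then $Q=0$ is allowed. The last term of (\ref{BD}) is dropped. In (\ref{psim}) one takes $\Lambda(s)=-ms$ if $m\ne0$, and the second line if $m=0$. The bound $\psi_-(r)\ge A^{-1}f(Ar^2)$ is asserted only for exponentially decaying $f$. In the proof, (\ref{KR}) is integrated over all $u$, and $\Xi$ is replaced by $\Tr H/N$. The proposition is unaffected, since it used only (\ref{n}), the bound $\|H\|\le6$, and the fact that the constraints depend on $\phi(x)$ and $H(x)$ alone. When $Q=0$ we have $f(t)=e^{-t}$ and $\phi=-N\xi$, so the index already fixes the energy to leading order.

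The same version applies to the total number of minima, with $k=0$ and $m=2$. Here $\lambda_0\to-2$ in probability, and $\lambda_0\le-2+o(1)$ for a regular matrix, so (\ref{KR}) again gives (\ref{n}). For regular $W$, a minimum has $\Xi\ge2-o(1)$ and $|\det H|\le e^{N(\Xi^2/4-1/2)+o(N)}$. Integrating over $\Xi$ gives (\ref{palm}), with the supremum taken over $\Xi\ge2-o(1)$. The conditional mean of $T$ increases with $\Xi$, so (\ref{test}) still holds.

It is instructive to compare this with the pure spherical $p$-spin model, where the mean count is typical \cite{Subag}. There the energies at two typical points are asymptotically uncorrelated. Two typical points of a cube retain the correlation $f(L^2/12)$ however large $N$ is. Equation (\ref{test}) shows that the mean count in the cube comes from samples in which the field shared by these points is exponentially unlikely. A sufficiently spread-out domain has enough well-separated regions for a single sample to reproduce the mean complexity.

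To summarize, for smooth isotropic fields with decaying correlations and for $L\ge L_*$, we have bounded the typical complexity on both sides by covering exponents of the domain. We have not determined the exact value of $\Sigma-\Sigma_{\rm q}$ when it is positive. For $L<L_*$ we have proved only the upper bound on the count.

\end{document}
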